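\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}

\begin{document}

\begin{center}
{\bf A converse to the needle conditions in scalar variational problems\\ with delay, and its limits}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip

\emph{Mardanov, Melikov and Hajiyeva showed that a certain quantity $M$ vanishes at interior points where the Weierstrass condition degenerates along a smooth minimizer of a problem with delay. We ask how much more can be said in terms of the same data. Consider a scalar problem with a $C^{3,1}$ integrand and a piecewise $C^5$ extremal that is nondegenerate at finitely many exceptional times. Then the answer is one inequality, $M^2\le C\xi^2Q$, where $\xi$ is the slope of a needle variation and $Q$ is an average of the Weierstrass function. Together with the Weierstrass condition, it is equivalent to a G\aa rding inequality for all variations whose slopes obey a given bound and whose support is no longer than the delay. The equivalence fails for an integrand lying in every $C^{3,\alpha}$, $\alpha<1$, and it fails under degeneracy at an end point. For longer supports no finite number of slopes suffices. We construct a $C^\infty$ scalar problem whose extremal is, for every $k$, a strict strong local minimum among functions with at most $k$ slopes, yet is not a strong local minimum after any change of the integrand of second order in the state.}

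\section{Introduction and problem statement}

We study the scalar problem
\begin{equation}\label{P}
S(x)=\int_{t_0}^{t_1}L(t,x(t),y(t),\dot x(t),\dot y(t))\,dt\to\min,\qquad y(t)=x(t-h),
\end{equation}
\begin{equation}\label{BC}
x(t)=\varphi(t)\quad(t_0-h\le t\le t_0),\qquad x(t_1)=x_1 .
\end{equation}
Here $0<h<t_1-t_0$, admissible functions are continuous and piecewise $C^1$, and $L$ is taken to be zero for $t>t_1$. A strong local minimum is a minimum in a neighbourhood for the uniform norm. For a weak local minimum the derivatives must be uniformly close as well.

Fix an extremal $\bar x$, that is, an admissible function at which the first variation vanishes. A \emph{variation} is a function $q$ with $\bar x+q$ admissible, and $\Delta S(q)=S(\bar x+q)-S(\bar x)$. We call $q$ \emph{short} if its support lies in an interval of length $h$. A \emph{needle} is a short variation whose graph over its support consists of two segments; its \emph{height} is $\max|q|$. Needles are the right and left variations used in \cite{MMH}.

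Put
\[
\Lambda(t,q,\xi)=L(\cdot,\bar x+q,\bar y,\dot{\bar x}+\xi,\dot{\bar y})\big|_{t}
+L(\cdot,\bar x,\bar y+q,\dot{\bar x},\dot{\bar y}+\xi)\big|_{t+h},
\]
\[
E(t,\xi)=\Lambda(t,0,\xi)-\Lambda(t,0,0)-\Lambda_\xi(t,0,0)\xi,\qquad
G(t,\xi)=\Lambda_q(t,0,\xi)-\Lambda_q(t,0,0).
\]
For slopes $\xi,\zeta$ of opposite signs, define $\lambda\in(0,1)$ by $\zeta=\frac{\lambda}{\lambda-1}\xi$ and set
\begin{equation}\label{QM}
Q=\lambda E(t,\xi)+(1-\lambda)E(t,\zeta),\qquad
M=\bigl[\lambda G(t,\xi)+(1-\lambda)G(t,\zeta)\bigr]\xi .
\end{equation}
In the notation of \cite{MMH}, $Q$ is the sum of the two terms $Q_1(\bar L)$, and $M$ is the sum of $M(\bar L_x)$ and $M(\bar L_y)$.

The following facts about a strong local minimum are recalled or proved in \cite{MMH}, for vector problems as well.
\begin{enumerate}
\item[(i)] The Weierstrass condition $E\ge0$ holds.
\item[(ii)] If $Q=0$ on an interval, or at one interior point when the data are somewhat smoother, then $M=0$ there (Theorems 5.1 and 6.1(ii)).
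\item[(iii)] If the degeneracy is one-sided, an inequality takes the place of this equality (Theorem 6.1(i)).
\end{enumerate}
For a weak local minimum the same holds for small slopes. The method comes from the paper \cite{MMM} on problems without delay, which also computes further terms in the expansion of $\Delta S$ on needles.

There is a natural bound on any improvement of these conditions. Call an integrand $\tilde L$ \emph{tangent} to $L$ if
\[
\tilde L-L=O\bigl((x-\bar x(t))^2+(y-\bar y(t))^2\bigr)
\]
uniformly on bounded sets. For $C^2$ integrands this means that the values and the derivatives in $x,y$ agree along $\bar x$ at all velocities. Conditions (i)--(iii) cannot distinguish $L$ from $\tilde L$. If $\bar x$ is a strong local minimum for a tangent integrand, then for each $R$ there is a $K$ such that the \emph{G\aa rding inequality}
\begin{equation}\label{Gar}
\Delta S(q)\ge-K\int_{t_0}^{t_1}q^2\,dt
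\end{equation}
holds for small $q$ with $|\dot q|\le R$. Conversely, \eqref{Gar} says that $q$ does not lower the functional of the tangent integrand $L+K(x-\bar x)^2$. So \eqref{Gar} is the most that conditions of this kind can express. Our aim is to decide when needles are enough to express it.

We use two hypotheses.
\begin{enumerate}
\item[(H1)] $L$ is locally of class $C^{3,1}$, that is, its third derivatives are locally Lipschitz, and $\bar x$ is piecewise $C^5$ on $[t_0-h,t_1]$.
\end{enumerate}
Let $\Sigma$ be the finite set consisting of $t_0$, $t_1-h$, $t_1$ and all $t\in[t_0,t_1]$ for which $t-h$, $t$ or $t+h$ is a break point of $\bar x$. Fix $R>0$.
\begin{enumerate}
\item[(H2)] There is $c>0$ such that $E(t,\xi)\ge c\xi^2$ for $|\xi|\le R$ and all $t\notin\Sigma$ in a neighbourhood of $\Sigma$.
\end{enumerate}
Away from $\Sigma$, the Weierstrass and Legendre conditions may degenerate in any manner.

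Under (H1), the equality in (ii) is the case $Q=0$ of a necessary inequality
\begin{equation}\label{main}
M^2\le C\xi^2Q
\end{equation}
(Theorem \ref{nec}). Our first main result is the converse. Under (H1) and (H2), the conditions $E\ge0$ and \eqref{main} for slopes in $[-R,R]$ are equivalent to \eqref{Gar} for all short variations with such slopes (Theorem \ref{conv}). If also $E>0$ for $|\xi|\ge R$, they imply that $\bar x$ is a strong local minimum in a problem with the same $E$ and $G$ (Corollary \ref{cor}). In this setting no necessary condition written in terms of $E$ and $G$ can go further. The converse fails just below $C^{3,1}$ (Theorem \ref{smooth}), and the equivalence fails without (H2) (Example \ref{end}).

Our second main result concerns variations that move $x(t)$ and $x(t-h)$ together. For these, no test that examines a bounded number of velocities at a time can establish \eqref{Gar}, even if it uses all derivatives of a $C^\infty$ integrand at those velocities (Theorem \ref{delay}).

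G\aa rding inequalities for nonquadratic integrands are known under strong quasiconvexity; see \cite{CK,KV}. In one variable that assumption gives $E\ge c\xi^2$ and excludes the degeneracies considered here. The model for Theorem \ref{conv} is the Fefferman--Phong inequality \cite{FP}, which passes from a degenerate pointwise inequality to an $L^2$ lower bound for a linear operator. Fourth derivatives govern that inequality too \cite{LM}, and it fails for systems \cite{Br}. We use none of these results, only the elementary estimate for nonnegative functions that goes back to Glaeser \cite{Gl}. In controllability, Kawski \cite{Ka} showed that variations may need an unbounded number of switchings. Theorem \ref{delay} allows any number of switchings and concerns the number of distinct velocities. Its proof uses the classical device of subtracting a total derivative.

Section 2 contains the increment formula. Sections 3 and 4 prove \eqref{main} and its converse. Sections 5 and 6 give the two main counterexamples, and Section 7 gives two explicit examples.

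\section{Formula for the increment of the functional and a lemma}

Throughout Sections 2--4 we assume (H1). Put
\[
\Phi(q)=\int_{t_0}^{t_1}\bigl[E(t,\dot q)+G(t,\dot q)q\bigr]dt .
\]
Call $L$ \emph{separated} if $L=L_1(t,x,\dot x)+L_2(t,y,\dot y)+L_3(t,x,y)$ with terms of class $C^{3,1}$.

\begin{lemma}\label{incr}
For every $b>0$ there is a continuous function $k_0\ge0$ such that
\begin{equation}\label{inc}
|\Delta S(q)-\Phi(q)|\le\int k_0(\dot q)\,q^2\,dt
\end{equation}
for all short variations with $|q|\le b$. If $L$ is separated, $q$ need not be short.
\end{lemma}

\begin{proof}
For short $q$, the supports of $q(t)$ and $q(t-h)$ have at most one common point. Hence
\begin{equation}\label{lam}
\Delta S(q)=\int\bigl[\Lambda(t,q,\dot q)-\Lambda(t,0,0)\bigr]dt .
\end{equation}
Subtract the first variation $\int[\Lambda_q(t,0,0)q+\Lambda_\xi(t,0,0)\dot q]\,dt=0$. The integrand becomes
\[
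E(t,\dot q)+G(t,\dot q)q+\bigl[\Lambda(t,q,\dot q)-\Lambda(t,0,\dot q)-\Lambda_q(t,0,\dot q)q\bigr],
\]
and Taylor's formula bounds the bracket. If $L$ is separated, the contributions of $L_1$ and $L_2$ satisfy \eqref{lam} for every $q$. That of $L_3$ satisfies it with an error $O(\int|q(t)q(t-h)|\,dt)=O(\int q^2\,dt)$.
\end{proof}

Write $E=\xi^2a$ and $G=\xi g$, where
\[
a(t,\xi)=\int_0^1(1-s)\Lambda_{\xi\xi}(t,0,s\xi)\,ds,\qquad g(t,\xi)=\int_0^1\Lambda_{q\xi}(t,0,s\xi)\,ds .
\]

\begin{lemma}\label{gl}
For $|\xi|\le R$ the functions $a$ and $g$ are bounded. Suppose that $E\ge0$ for these $\xi$. Then there is a constant $C$ such that
\begin{equation}\label{gla}
|g(t+s,\xi)-g(t,\xi)|\le C|s|,\qquad a(t+s,\xi)\le2a(t,\xi)+Cs^2
\end{equation}
whenever $|\xi|\le R$ and $|s|<\operatorname{dist}(t,\Sigma)$.
\end{lemma}

\begin{proof}
Between consecutive points of $\Sigma$, the function $\Lambda$ is $C^{3,1}$ up to the end points. So $a$ and $g$ are bounded, and $g$ and $a_t$ are Lipschitz on each such interval. In particular $a(t+s,\xi)+a(t-s,\xi)-2a(t,\xi)\le Cs^2$. Now use $a(t-s,\xi)\ge0$.
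\end{proof}

For two times $t,t'\notin\Sigma$ and slopes with $\xi\zeta<0$, put
\begin{equation}\label{ADG}
A=|\xi|a(t,\xi)+|\zeta|a(t',\zeta),\qquad D=\frac1{|\xi|}+\frac1{|\zeta|},\qquad \Gamma=g(t,\xi)-g(t',\zeta).
\end{equation}
We write $A_0,\Gamma_0$ for the values at $t'=t$. Since $\lambda|\xi|=(1-\lambda)|\zeta|=1/D$, we have $Q=A_0/D$ and $|M|=|\xi\Gamma_0|/D$. Thus \eqref{main} is the same as
\begin{equation}\label{main2}
\Gamma_0^2\le CA_0D .
\end{equation}

\section{A necessary condition of inequality type}

\begin{theorem}\label{nec}
Assume {\rm(H1)}, and let \eqref{Gar} hold for all needles with slopes in $[-R,R]$ and height at most $\delta>0$. Then $E(t,\xi)\ge0$ for $t\notin\Sigma$ and $|\xi|\le R$. Moreover, for each compact set $T\subset[t_0,t_1]\setminus\Sigma$ there is a constant $C$ such that \eqref{main} holds for all $t\in T$ and all $\xi,\zeta\in[-R,R]$ of opposite signs.

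In particular, these conclusions hold for every $R$ at a strong local minimum, and for some $R$ at a weak local minimum.
\end{theorem}

\begin{proof}
We may take $\xi>0>\zeta$, since \eqref{main2} is symmetric. Let $q_\pm$ be the needle with slopes $\xi,\zeta$ and vertex $(t,\pm r)$. Its two links last $r/|\xi|$ and $r/|\zeta|$, and $\int q_\pm^2\,dt=r^3D/3$.

For fixed $t\notin\Sigma$, $\xi$ and $\zeta$, Lemma \ref{incr} gives $\Delta S(q_+)=rA_0+O(r^2)$. Hence $A_0\ge0$. Letting either slope tend to zero gives $a\ge0$, so Lemma \ref{gl} applies.

Choose $0<\tau<\min\{h,\,2\delta/R,\,\operatorname{dist}(T,\Sigma)\}$. Let $t\in T$ and $0<r\le\tau/D$. As $D\ge2/R$, both needles satisfy \eqref{Gar}. Apply \eqref{gla} on each link, with $|s|\le r/|\xi|$ or $|s|\le r/|\zeta|$. This gives
\[
\int E(\cdot,\dot q_\pm)\,dt\le2rA_0+Cr^3D,\qquad
\int g(\cdot,\dot q_\pm)\,q_\pm\dot q_\pm\,dt\le\pm\tfrac12r^2\Gamma_0+Cr^3D .
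\]
Together with \eqref{Gar} and \eqref{inc}, for both signs, this yields
\[
r|\Gamma_0|\le4A_0+C_1r^2D\qquad(0<r\le\tau/D),
\]
where $C_1$ does not depend on $t,\xi,\zeta,r$. Since $g$ is bounded, we may enlarge $C_1$ so that always $|\Gamma_0|\le2C_1\tau$. If $\Gamma_0\ne0$, the choice $r=|\Gamma_0|/(2C_1D)$ is then allowed. It gives $\Gamma_0^2\le16C_1A_0D$.
\end{proof}

\section{The converse statement}

A general variation may go up at one time and come down much later. The next lemma shows that \eqref{main2}, which involves a single time, controls this case too. The point is that the slower of the two slopes can be moved in time at an acceptable cost.

\begin{lemma}\label{two}
Assume {\rm(H1)} and {\rm(H2)}. Let $E\ge0$ and \eqref{main} hold, with one constant, for all $t\notin\Sigma$ and all slopes in $[-R,R]$. Then there is a constant $C_2$ such that
\begin{equation}\label{twot}
r|\Gamma|\le A+C_2\bigl(r^2D+r|t-t'|\bigr)
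\end{equation}
for all $r>0$, all $t,t'\notin\Sigma$ and all $\xi,\zeta\in[-R,R]$ of opposite signs.
\end{lemma}

\begin{proof}
Put $d=|t-t'|$. Since $Cr\sqrt{AD}\le A+C^2r^2D/4$, it suffices to prove
\begin{equation}\label{root}
|\Gamma|\le C\bigl(\sqrt{AD}+d\bigr).
\end{equation}
By (H2), there is $\tau>0$ such that $a\ge c$ within distance $\tau$ of $\Sigma$. If $t$ or $t'$ lies that close to $\Sigma$, then $AD\ge a(t,\xi)+a(t',\zeta)\ge c$. In this case, and also when $d\ge\tau$, \eqref{root} follows from the boundedness of $g$.

In the remaining case, assume by symmetry that $|\zeta|\le|\xi|$. Then $|\zeta|D\le2$. Lemma \ref{gl}, applied at $(t',\zeta)$, gives
\[
|\Gamma-\Gamma_0|\le Cd,\qquad A_0\le2A+C|\zeta|d^2 .
\]
Therefore $A_0D\le2AD+2Cd^2$, and \eqref{main2} gives \eqref{root}.
\end{proof}

\begin{theorem}\label{conv}
Under {\rm(H1)} and {\rm(H2)} the following are equivalent.
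\begin{enumerate}
\item[(a)] There is a constant $C$ such that $E\ge0$ and \eqref{main} hold for all $t\notin\Sigma$ and all slopes in $[-R,R]$.
\item[(b)] There are $K$ and $\delta>0$ such that \eqref{Gar} holds for all needles with slopes in $[-R,R]$ and height at most $\delta$.
\item[(c)] There is $K$ such that \eqref{Gar} holds for all short variations with $|\dot q|\le R$.
\end{enumerate}
If $L$ is separated, the word ``short'' may be omitted from {\rm(c)}.
\end{theorem}

\begin{proof}
Clearly (c) implies (b). If (b) holds, Theorem \ref{nec} gives $E\ge0$, and it gives \eqref{main2} outside any neighbourhood of $\Sigma$. Near $\Sigma$, \eqref{main2} holds because $A_0D\ge c$ and $g$ is bounded. This proves (a).

Assume (a). By Lemma \ref{incr} with $b=R(t_1-t_0)$, it suffices to show that
\begin{equation}\label{Phi}
\Phi(q)\ge-\tfrac32C_2\int q^2\,dt
\end{equation}
for every variation with $|\dot q|\le R$. Polygonal interpolants of $q$ obey the same bound and converge uniformly, and their derivatives converge almost everywhere. So we may suppose that $q$ is polygonal.

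For all but finitely many $r>0$, the set $\{|q|>r\}$ is a finite union of intervals $(t,t')$ whose end points are neither vertices of $q$ nor points of $\Sigma$. The slopes $\xi=\dot q(t)$ and $\zeta=\dot q(t')$ have opposite signs, and
\[
q(t)\,\xi/|\xi|=r,\qquad q(t')\,\zeta/|\zeta|=-r .
\]
Attach the numbers \eqref{ADG} to each such interval, and let $\sum$ denote summation over the intervals at level $r$. Horizontal links do not contribute to $\Phi$. On the other links take $r=|q|$ as the variable of integration. We get
\[
\Phi(q)=\int_0^\infty\sum(A+r\Gamma)\,dr,\qquad
\int_0^\infty\sum r^2D\,dr=\int_{\{\dot q\ne0\}}q^2\,dt .
\]
By Fubini's theorem,
\[
\int_0^\infty\sum r(t'-t)\,dr=\tfrac12\int q^2\,dt .
\]
Summing and integrating \eqref{twot} now proves \eqref{Phi}.
\end{proof}

To pass to a strong minimum, we associate with any $L$ the integrand
\[
\hat L=L(t,x,\bar y(t),\dot x,\dot{\bar y}(t))+L(t,\bar x(t),y,\dot{\bar x}(t),\dot y).
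\]
It has the same first variation at $\bar x$ as $L$, and the same $E$ and $G$. These are also unchanged if a term $\kappa(\dot x)(x-\bar x(t))^2$ with smooth $\kappa$ is added. The resulting integrands are $C^{3,1}$ except at the break points of $\bar x$ and $\bar y$.

\begin{corollary}\label{cor}
Assume {\rm(H1)} and {\rm(H2)}. Let $E(t,\xi)>0$ for $|\xi|\ge R$ and all $t$, including the one-sided limits at points of $\Sigma$.
\begin{enumerate}
\item[(i)] If {\rm(a)} holds, then $\bar x$ is a strong local minimum for $\hat L+\kappa(\dot x)(x-\bar x)^2$ with a suitable smooth function $\kappa$.
\item[(ii)] If $L$ is separated, then $\bar x$ is a strong local minimum for some integrand tangent to $L$ if and only if {\rm(a)} holds.
\end{enumerate}
\end{corollary}

\begin{proof}
Assume (a), and consider a pair of slopes with $|\xi|>R$ and $|\zeta|\le|\xi|$. Then $|\Gamma|$ is bounded by a continuous function of $\xi$, and $\inf_ta(t,\xi)$ is positive and continuous for $|\xi|\ge R$. Hence
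\[
r|\Gamma|\le|\xi|a(t,\xi)+\frac{\Gamma^2}{4a(t,\xi)}\,\frac{r^2}{|\xi|}\le A+k_1(\xi)\frac{r^2}{|\xi|}
\]
with a continuous $k_1\ge0$. Use this estimate, or its symmetric form, in the preceding proof whenever a slope lies outside $[-R,R]$. It gives
\[
\Phi(q)\ge-\int\bigl(\tfrac32C_2+k_1(\dot q)\bigr)q^2\,dt
\]
for all variations.

For $\hat L$, formula \eqref{lam}, and hence \eqref{inc}, holds whether or not $q$ is short. Take $b=1$ in \eqref{inc} and choose a smooth $\kappa$ with
\[
\kappa(\dot{\bar x}(t)+\xi)\ge\tfrac32C_2+k_0(\xi)+k_1(\xi)\quad\text{for all }t,\xi .
\]
This proves (i). For separated $L$ the same choice makes $\bar x$ a strong local minimum for $L+\kappa(\dot x)(x-\bar x)^2$. Conversely, a strong local minimum for a tangent integrand satisfies (b), and hence (a).
\end{proof}

\section{The smoothness assumption is sharp}

In the remaining examples $\varphi=0$, $x_1=0$ and $\bar x=0$, so that $\Sigma=\{t_0,t_1-h,t_1\}$.

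\begin{theorem}\label{smooth}
There is an integrand $L(t,x,\dot x)$, locally of class $C^{3,\alpha}$ for every $\alpha<1$, for which $\bar x=0$ is an extremal, {\rm(H2)} and {\rm(a)} hold for every $R$, and {\rm(c)} fails for $R=1$. The extremal is not a strong local minimum for any tangent integrand.
\end{theorem}

\begin{proof}
Take $[t_0,t_1]=[-2,3]$ and $h=1$. Fix $\phi\in C^\infty(\R)$ with support in $[-\frac12,\frac12]$, $0\le\phi\le1$ and $\phi(0)=1$. Put
\[
\gamma(t)=e^{-2/|t|},\qquad w(t)=e^{-1/|t|}\sin^2(\pi/t),\qquad \gamma(0)=w(0)=0,
\]
\[
\theta_j=\frac1j,\qquad \eta_j=\frac{e^{-2j}}j,\qquad
\phi_j(t,\xi)=\phi\Bigl(\frac{t-\theta_j}{\eta_j}-1\Bigr)\phi\Bigl(\frac\xi{\eta_j}+1\Bigr).
\]
The functions $\gamma$ and $w$ are $C^\infty$. On the support of $\phi_j$, both $t-\theta_j$ and $-\xi$ lie in $[\eta_j/2,3\eta_j/2]$. For large $j$ we therefore have $\gamma\asymp j\eta_j$ and $w\asymp e^{-j}j^4\eta_j^2$ there. Choose $j_0$ so large that for $j\ge j_0$ these supports are disjoint, lie in $\{0<t<1\}$, and
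\begin{equation}\label{wg}
w\ge3\eta_j\gamma^2\quad\text{on the support of }\phi_j .
\end{equation}
Define $L=\dot x^2a(t,\dot x)+x\dot x\,g(t,\dot x)$, where
\[
a=\gamma(t)^2\Bigl[1-\phi(\xi-1)-\sum_{j\ge j_0}\phi_j(t,\xi)\Bigr]+w(t)\phi(\xi-1),\qquad
g=-\gamma(t)\phi(\xi-1).
\]

The derivatives of order $k\le4$ of $\xi^2\gamma^2\phi_j$ are $O(j^2\eta_j^{4-k})$. So its $C^{3,\alpha}$ norm is $O(j^2\eta_j^{1-\alpha})$. These norms are summable, which proves the stated smoothness. Clearly $0$ is an extremal and $a\ge0$. Near $\Sigma=\{-2,2,3\}$ we have $a\ge\min(\gamma^2,w)>0$, which gives (H2).

We check \eqref{main2} with $C=1$. Let $\xi>0>\zeta$. Then $|\Gamma_0|=\gamma\phi(\xi-1)$, so we may assume $\xi\ge\frac12$. Also
\[
A_0D\ge a(t,\zeta)+\xi a(t,\xi)/|\zeta| .
\]
If $(t,\zeta)$ lies in the support of no $\phi_j$, the first term equals $\gamma^2$. If it lies in the support of $\phi_j$, the second term is at least $w\phi(\xi-1)/(3\eta_j)$, which is at least $\gamma^2\phi(\xi-1)$ by \eqref{wg}. In both cases $A_0D\ge\Gamma_0^2$.

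Finally fix $j$ and let $r\to0$. Let $q$ rise from $0$ to $r$ with slope $1$, starting at time $\theta_j$. Let it stay at $r$ until time $\theta_j+\eta_j$, and then return to $0$ with slope $-\eta_j$. The nonnegative function $a$ vanishes at $(\theta_j,1)$ and at $(\theta_j+\eta_j,-\eta_j)$, and is smooth near these points. Hence $\int E(t,\dot q)\,dt=O(r^3)$. Since $\gamma(\theta_j)=j\eta_j$, we obtain
\[
\Delta S(q)=-\tfrac12j\eta_jr^2+O(r^3),\qquad \int q^2\,dt=\eta_jr^2+O(r^3).
\]
The quotient tends to $-j/2$. So every $K$ is violated by arbitrarily small short variations with $|\dot q|\le1$.
\end{proof}

\section{Variations longer than the delay}

If $x$ is varied near both $\theta-h$ and $\theta$, then near $\theta$ the pair $(x,y)$ is an arbitrary path in the plane. We first build an integrand for planar paths $q=(p,u)$. It has $2N$ almost free fast velocities, each available near its own moment of time, and one free slow velocity, available at all times. A path that uses all the fast velocities in order has negative cost. A path that uses few of them cannot gain more than a controlled multiple of $\int|q|^2$.

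Let $N\ge1$ be an integer. Let $0<\eta\le\frac13$ be so small that $d=\eta^{3/2}$ satisfies $5Nd\le1$. Put $z_0=(-\eta,0)$, and for $i=1,\dots,2N$ put
\[
\sigma_i=(-1)^{i+1},\quad v_i=1+\frac i{2N},\quad z_i=v_i(1,\sigma_i),\quad s_i=id,\quad
\ell_i(q)=-i\sigma_iu-\frac pN .
\]
Let $B_i$ be the closed disc of radius $1/(8N)$ about $z_i$. These discs are disjoint, and
\begin{equation}\label{disc}
\xi_1\ge1,\qquad |\xi_2|\ge1,\qquad 2\xi_1\pm\xi_2\ge1\qquad\text{for }\xi=(\xi_1,\xi_2)\in B_i .
\end{equation}
Let $\phi_i(\xi)$ be the product of $1-|\xi-z_i|^2$ and a smooth cutoff that has values in $[0,1]$, is supported in $B_i$, equals $1$ at $z_i$ and does not depend on $\eta$. For $|s|\le1$ define
\begin{align*}
e(\xi)&=|\xi|^2|\xi-z_0|^2,\\
H(s,\xi)&=e(\xi)\Bigl[1-\sum_i\phi_i(\xi)\Bigr]+\sum_i\phi_i(\xi)\bigl[(s-s_i)^2+\eta^6\bigr],\\
F(s,q,\xi)&=H(s,\xi)+\eta\sum_i\phi_i(\xi)\,v_i\ell_i(q).
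\end{align*}
Outside the discs, $F=e\ge0$. On $B_i$ we have $e\ge1$, $1-\phi_i\ge|\xi-z_i|^2$ and $(s-s_i)^2\le4$. Consequently
\begin{equation}\label{Hlow}
H\ge\eta^6,\qquad H\ge\tfrac18\bigl(|\xi-z_i|^2+(s-s_i)^2\bigr)\qquad(\xi\in B_i).
\end{equation}
In particular, $F\ge0$ when $|q|$ is below a positive bound depending on $N$ and $\eta$.

\begin{lemma}\label{loop}
There is a nonzero polygonal path $q$ supported in $[0,5Nd]$, with $|\dot p|,|\dot u|\le2$, such that
\[
\int F(s,q,\dot q)\,ds\le-\frac1{25N^2\sqrt\eta}\int|q|^2\,ds .
\]
\end{lemma}

\begin{proof}
Let $r=\eta^3$. Start at $0$, move with velocity $z_i$ on $[s_i,s_i+r/v_i]$ for $i=1,\dots,2N$, and rest between these intervals. Then $u$ alternates between $0$ and $r$, and the path arrives at $(2Nr,0)$. Return at once to $0$ with velocity $z_0$, which takes time $2N\eta^2\le2Nd$. The support lies in $[0,5Nd]$ and $|q|^2\le5N^2r^2$. Hence $\int|q|^2\,ds\le25N^3dr^2$.

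At the velocities $0$ and $z_0$ we have $F=0$. During the $i$th move, $H\le2r^2$ and
\[
v_i\ell_i(q)=-\frac{d}{ds}\Bigl(\frac{iu^2}2+\frac{p^2}{2N}\Bigr).
\]
Summing over the moves gives
\[
\int F\,ds\le4Nr^3+\eta\Bigl(\frac{Nr^2}2-2Nr^2\Bigr)\le-N\eta r^2,
\]
because $4\eta^2\le\frac12$. The claim follows from $d=\eta^{3/2}$.
\end{proof}

The next lemma supplies the functions whose total derivatives will be subtracted. For real $b$, write $b_\pm=\max(\pm b,0)$ and $\langle b\rangle=b|b|$.

\begin{lemma}\label{chain}
Let $N\ge400m^2$ and $1\le i_1<\dots<i_m\le2N$. There are $C^1$ functions $W_1\ge W_2\ge\dots\ge W_m$ on $\R^2$, positively homogeneous of degree two and independent of $\eta$, such that
\begin{equation}\label{W}
\nabla W_k\cdot z_0\le0,\qquad \nabla W_k\cdot z_{i_k}\le v_{i_k}\ell_{i_k}.
\end{equation}
\end{lemma}

\begin{proof}
With $\sigma=\sigma_{i_k}$, put $W_k=-\frac12i_ku^2+V_k/N$, where
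\[
V_k=\tfrac32\langle p-2\sigma u\rangle+\tfrac12\langle p-3\sigma u\rangle+(m-k)(p-\sigma u)_+^2-k(p-\sigma u)_-^2 .
\]
Each of the four terms is nondecreasing in $p$. This gives the first inequality in \eqref{W}. The second follows from
\[
(\partial_p+\sigma\partial_u)V_k=-3|p-2\sigma u|-2|p-3\sigma u|\le-|p|\le-p .
\]

It remains to compare consecutive functions. If $f'(0)=0$ and $f'$ has Lipschitz constant $2\mu$, then $|f(p+b)-f(p)|\le\mu(2|pb|+b^2)$. Apply this to the first term of $V_k$, to the second, and to the last two together, with $\mu=\frac32,\frac12,m$ respectively. We get
\[
|V_k(p,u)-V_k(p,0)|\le12m\bigl(|pu|+u^2\bigr).
\]
Also $V_k(p,0)-V_{k+1}(p,0)=p^2$. Therefore
\[
W_k-W_{k+1}\ge\frac{u^2}2+\frac{p^2-24m|pu|-24mu^2}N\ge\Bigl(\frac12-\frac{168m^2}N\Bigr)u^2\ge0 .\qedhere
\]
\end{proof}

For a set $\mathcal I$ of indices put $F^{\mathcal I}=F+\sum_{i\notin\mathcal I}\phi_i(\xi)$. This leaves only the fast velocities with indices in $\mathcal I$ cheap.

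\begin{lemma}\label{few}
Let $N\ge400m^2$, and let $\chi\ge0$ be smooth with compact support in $(-1,1)$. There is a constant $K(N,\chi)$, independent of $\eta$ and $m$, such that
\[
\int\chi(s)F^{\mathcal I}(s,q,\dot q)\,ds\ge-K(N,\chi)\int_{\operatorname{supp}\chi}|q|^2\,ds
\]
for every set $\mathcal I$ of $m\ge1$ indices and every continuous piecewise $C^1$ path $q$.
\end{lemma}

\begin{proof}
In this proof $C,P,K$ depend only on $N$. Let $\mathcal I=\{i_1<\dots<i_m\}$ and take the functions $W_k$ of Lemma \ref{chain}. They satisfy $|\nabla W_k|\le C|q|$. Let $k(s)$ be an index $k$ for which $s_{i_k}$ is nearest to $s$. Put
\[
\omega(r)=\min(r^2/\eta,\ \eta r),\qquad \psi(b)=\int_0^b\omega(|r|)\,dr,\qquad
\Psi(q)=\psi(2p+u)+\psi(2p-u).
\]
Since $|q|\le\max_\pm|2p\pm u|\le\sqrt5|q|$, we get from \eqref{disc}
\begin{equation}\label{Psi}
|\nabla\Psi|\le25\,\omega(|q|),\qquad \nabla\Psi\cdot\xi\ge\omega(|q|)\quad\text{for }\xi\in\textstyle\bigcup_iB_i .
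\end{equation}
Define $W(s,q)=\eta W_{k(s)}(q)-P\Psi(q)$, with $P$ to be fixed in Case 1. We claim that for all $|s|\le1$, $q$ and $\xi$,
\begin{equation}\label{cal}
\nabla_qW\cdot\xi\le F^{\mathcal I}(s,q,\xi)+K|q|^2 .
\end{equation}
Write $k=k(s)$.

\emph{Case 1: $\xi\in B_i$ with $i\ne i_k$.} If $i\in\mathcal I$, then $|s-s_i|\ge d/2$, so $H\ge\eta^3/32$ by \eqref{Hlow}. If $i\notin\mathcal I$, then $H+\phi_i\ge1$. In both cases \eqref{Psi} gives
\[
F^{\mathcal I}-\nabla_qW\cdot\xi\ge\frac{\eta^3}{32}+P\omega(|q|)-C\eta|q|,
\]
with $C$ independent of $P$. For $|q|\ge\eta^2$ the right side is nonnegative if $P\ge C$. For $|q|\le\eta^2$ we have $\omega(|q|)=|q|^2/\eta$, and it is nonnegative if $P\ge8C^2$. Fix $P$ satisfying both conditions.

\emph{Case 2: $\xi\in B_i$ with $i=i_k$.} Here $1-\phi_i\le C|\xi-z_i|$. By \eqref{Hlow}, \eqref{W} and \eqref{Psi},
\[
F^{\mathcal I}-\nabla_qW\cdot\xi\ge\tfrac18|\xi-z_i|^2-C|q||\xi-z_i|\ge-K|q|^2 .
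\]

\emph{Case 3: $\xi$ lies in no disc.} Now $F^{\mathcal I}=e(\xi)$. The larger of $|\xi|$ and $|\xi-z_0|$ is at least $\eta/2$. So the first inequality in \eqref{W} gives
\[
\eta\nabla W_k\cdot\xi\le C\eta|q|\min\bigl(|\xi|,|\xi-z_0|\bigr)\le2C|q|\sqrt e .
\]
If $|\xi|\le2\eta$, then $\omega(|q|)|\xi|\le2|q|^2$. Otherwise $|\xi-z_0|\ge\eta$, and $\omega(|q|)|\xi|\le\eta|q||\xi|\le|q|\sqrt e$. By \eqref{Psi}, in both cases
\[
\nabla_qW\cdot\xi\le C\bigl(|q|\sqrt e+|q|^2\bigr)\le e+K|q|^2 .
\]
This proves \eqref{cal}.

Multiply \eqref{cal} by $\chi$ and integrate along the path. Integrate by parts on each interval where $k(s)$ is constant. A time at which $k(s)$ changes from $k$ to $k+1$ contributes the boundary term $\chi\eta(W_k-W_{k+1})\ge0$. Hence
\[
\int\chi F^{\mathcal I}\,ds\ge-\int\dot\chi\,W\,ds-K\int\chi|q|^2\,ds .
\]
Finally, $|W|\le C|q|^2$ because $\omega(r)\le r$.
\end{proof}

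\begin{theorem}\label{delay}
There is a $C^\infty$ integrand $L$ for the scalar problem \eqref{P}, \eqref{BC}, with $[t_0,t_1]=[0,2]$, $h=1$ and zero boundary data, that has the following properties.
\begin{enumerate}
\item[(i)] The function $\bar x=0$ is an extremal and $S(0)=0$. Moreover $E\ge0$, $M\equiv0$, and {\rm(H2)} holds for every $R$.
\item[(ii)] For every $m$ there is $\delta_m>0$ with this property. For each set $\Xi\subset\R^2$ of $m$ points there is a $C^\infty$ integrand $L_\Xi$ that agrees with $L$, together with all derivatives, wherever $(\dot x,\dot y)\in\Xi$, and whose functional satisfies
\[
S_\Xi(x)\ge\tfrac12\int_0^2x^2\,dt,\qquad S_\Xi(0)=0,
\]
for all admissible $x$ with $|x|\le\delta_m$. Each derivative of $L_\Xi$ is bounded on compact sets, uniformly in $m$ and $\Xi$.
\item[(iii)] There are admissible functions $x^{(j)}\ne0$, with $|\dot x^{(j)}|\le2$ and supports shrinking to $\{\frac12,\frac32\}$, such that $S(x^{(j)})\le-j\int_0^2(x^{(j)})^2\,dt$.
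\end{enumerate}
In particular, for every $k$ the extremal is a strict strong local minimum among admissible functions whose derivative takes at most $k$ values. It is not a strong local minimum for $L$ or for any integrand tangent to $L$.
\end{theorem}

\begin{proof}
Choose disjoint closed intervals $I_j\subset(1.4,1.6)$, $j\ge1$, shrinking to $\frac32$, with midpoints $\theta_j$. Let $\chi_j\ge0$ be smooth, supported in $I_j$ and equal to $1$ near $\theta_j$. Let $\beta\ge0$ be smooth, zero on $[0.4,0.6]\cup[1.4,1.6]$ and positive at $0,1,2$. Denote by $F_j$ the function $F$ with $N=j$ and $\eta=\eta_j$. Put
\begin{equation}\label{L}
L=\beta(t)\dot x^2+x^2+\sum_j\varepsilon_j\chi_j(t)\,F_j\bigl(t-\theta_j,(x,y),(\dot x,\dot y)\bigr).
\end{equation}

We choose $\varepsilon_j$ before $\eta_j$. For fixed $N$, each derivative of $F^{\mathcal I}$ is bounded on compact sets uniformly in $\eta$ and $\mathcal I$. So there is $\varepsilon_j>0$ such that $\varepsilon_j\chi_jF_j^{\mathcal I}$ has $C^j$ norm at most $2^{-j}$ on $\{|q|,|\xi|\le j\}$ for all $\eta_j$ and $\mathcal I$. This includes $F_j$ itself, which corresponds to the full index set. For $j\ge400$ we also require
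\[
\varepsilon_jK\bigl(j,\chi_j(\theta_j+\cdot)\bigr)\le\tfrac12 .
\]
Then take $\eta_j$ so small that $\chi_j=1$ on $[\theta_j,\theta_j+5j\eta_j^{3/2}]$ and
\[
\frac{\varepsilon_j}{25j^2\sqrt{\eta_j}}\ge j+1 .
\]
The series \eqref{L} converges with all derivatives on compact sets.

(i) The integrand and its first derivatives vanish at $x=y=\dot x=\dot y=0$. By \eqref{disc} the discs do not meet the coordinate axes. Hence $G\equiv0$ and $E(t,\xi)\ge\beta(t)\xi^2$.

(ii) For each $j\ge400m^2$ choose a set $\mathcal I_j$ of $m$ indices that contains every $i$ for which the disc $B_i$ of $F_j$ meets $\Xi$. Define $L_\Xi$ by replacing $F_j$ with $F_j^{\mathcal I_j}$ in \eqref{L} for these $j$. Each added term vanishes in a neighbourhood of $\Xi$. The choice of $\varepsilon_j$ gives convergence with all derivatives and the uniform bounds. So $L_\Xi-L$ vanishes to infinite order where $(\dot x,\dot y)\in\Xi$. Clearly $S_\Xi(0)=0$.

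By the observation after \eqref{Hlow}, there is $\delta_m>0$ such that the finitely many $F_j$ with $j<400m^2$ are nonnegative for $|x|,|y|\le\delta_m$. To the other terms apply Lemma \ref{few} with $q(s)=(x(\theta_j+s),x(\theta_j+s-1))$. All the intervals $I_j$ and $I_j-1$ are disjoint, so
\[
S_\Xi(x)\ge\int_0^2x^2\,dt-\frac12\sum_j\int_{I_j\cup(I_j-1)}x^2\,dt\ge\frac12\int_0^2x^2\,dt .
\]

(iii) Let $(p,u)$ be the path of Lemma \ref{loop} for $F_j$, and put
\[
x^{(j)}(t)=p(t-\theta_j)+u(t+1-\theta_j).
\]
Then $\int(x^{(j)})^2\,dt=\int|q|^2\,ds$, and $\beta$ vanishes on the support of $x^{(j)}$. Lemma \ref{loop} and the choice of $\eta_j$ give the estimate.

If $\dot x$ takes at most $k$ values, then $(\dot x,\dot y)$ takes values in a set $\Xi$ of $(k+1)^2$ points, and $S(x)=S_\Xi(x)$. This proves the first concluding assertion. The second follows from (iii), since $x^{(j)}\to0$ uniformly with bounded slopes.
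\end{proof}

\begin{remark}
A needle involves five velocity pairs: $(0,0)$, $(\xi,0)$, $(\zeta,0)$, $(0,\xi)$ and $(0,\zeta)$. By Theorem \ref{conv}, under (H1) and (H2), property (ii) for $m=5$ already implies \eqref{Gar} for short variations with $|\dot q|\le R$. For supports of length $h+\tau$, with any $\tau>0$, property (ii) for all $m$ together does not. The same series, read as an integrand for $x\in\R^2$ without delay, shows that Theorem \ref{conv} does not extend to vector problems.
\end{remark}

\section{Examples and discussion}

The first example shows that \eqref{main} is strictly stronger than the equality $M=0$, even for polynomial integrands.

\begin{example}
Let $[t_0,t_1]=[0,3]$, $h=1$, $K>0$ and
\[
L=\dot x^2(1-\dot x^2)^4+y\dot y^2(1-\dot y^2)+Kx^2 .
\]
For $t<2$ we have $E=\xi^2(1-\xi^2)^4$ and $G=\xi^2(1-\xi^2)$. If $Q=0$, the slopes are $\pm1$, so $M=0$ and the needle has $\Delta S=K\int q^2\,dt>0$. If $Q>0$, all small needles with these slopes have $\Delta S>0$. Thus the conditions of \cite{MMH} hold, and no further term of an expansion with fixed slopes excludes $\bar x=0$. But for $\lambda=\frac12$,
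\[
\frac{M^2}{\xi^2Q}=\frac{\xi^2}{(1-\xi^2)^2}\to\infty\qquad(\xi\to1).
\]
By Theorem \ref{nec}, $\bar x$ is not a strong local minimum for any $K$.
\end{example}

The second example shows that (H2) cannot be dropped from Theorem \ref{conv}.

\begin{example}\label{end}
Let $[t_0,t_1]=[0,2]$, $h=1$, $0<c\le1$ and
\[
L=t\dot x^4-c\,x\dot x^3+\beta(t)\dot x^2,
\]
where $\beta\ge0$ is smooth, zero near $0$ and positive at $1$ and $2$. Then (H2) fails only at $t_0$. Condition (a) fails for every $R$: for fixed slopes with $\lambda\ne\frac12$, $M$ is a nonzero constant, while $Q\to0$ as $t\to0$.

Put $J_c(q)=\int(t\dot q^4-cq\dot q^3)\,dt$. This is affine in $c$, and $J_0\ge0$. The needle on $[0,1]$ with successive slopes $1-\lambda$ and $-\lambda$ has $J_1=\lambda^4(1-\lambda)>0$. Scaling in $t$ or in $q$ preserves the sign of $J_c$, and translation to the right increases $J_c$. So every needle has $\Delta S>0$ for all $0<c\le1$.

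With $w=x/(2t)$ we have the identity
\[
t\dot x^4-\tfrac12x\dot x^3-\frac{d}{dt}\frac{x^4}{32t^2}=t(\dot x-w)(\dot x^3-w^3)\ge0 .
\]
Admissible functions are $O(t)$ at $0$, so $J_{1/2}\ge0$. Hence for $0<c\le\frac12$ the extremal is a global minimum, although (a) fails.

Now let $\frac12<c\le1$. Take $q=\sqrt t$ on $[\delta,\frac12]$, affine on $[0,\delta]$ and on $[\frac12,1]$, and zero outside $(0,1)$. As $\delta\to0$,
\[
J_c(q)=\frac{1-2c}{16}\log\frac1\delta+O(1).
\]
Fix $\delta$ with $J_c(q)<0$. For fixed $\rho>0$ and small $\varepsilon$, the variation $\rho\varepsilon q(t/\varepsilon)$ has $\Delta S=\rho^4\varepsilon^2J_c(q)$, while the integral of its square is $O(\varepsilon^3)$. Its slopes are as small as we wish if $\rho$ is small. So (b) holds and (c) fails for every $R$, and $\bar x$ is not even a weak local minimum. Thus the one-sided inequality of \cite[Theorem 6.1(i)]{MMH} admits every $c\in(0,1]$, whereas minimality ends at $c=\frac12$.
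\end{example}

The integrand in Theorem \ref{delay} couples $\dot x$ with $\dot y$ and is not analytic. We do not know whether a bounded number of velocities suffices for arbitrary supports when $L$ is independent of $\dot y$ but not separated. Nor do we know whether the example can be made analytic.

\end{document}
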